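\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{enumitem,hyperref}
\setlist[enumerate]{label={\upshape(\roman*)}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}{Algorithm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dee}{\mathrm{d}}
\newcommand{\mc}{\mathcal}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title[Non-convex DRO without the curse of dimensionality]{Solving non-convex distributionally robust optimisation problems without the curse of dimensionality}
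\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We construct an algorithm that solves ridge-regularised Wasserstein distributionally robust optimisation (DRO) problems to global optimality, with a number of gradient evaluations that depends neither on the dimension of the parameter nor on that of the data. The loss may be non-convex in the parameter and non-concave in the data. Its two partial Hessians are assumed bounded in trace norm. For transport costs of order $p\in(1,2]$, under a non-degeneracy condition that is automatic for linear penalties, the cost of reaching expected excess risk $\eps$ is polynomial in $1/\eps$. The exponent is of the order of the ratio of trace norm to regularisation, and this order is optimal. The main step is a geometric theorem: the near-minimisers of the robust objective form a set of bounded covering dimension. We also show that any method which only follows the gradient of the robust objective needs exponentially many steps in the dimension, and that no weaker unitarily invariant norm can replace the trace norm. As an application, the robust regression problem of Neufeld, Ng and Zhang is solved in time polynomial in $1/\eps$ and linear in the number of features.
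\end{abstract}

\maketitle

\section{Introduction}

Let $\Xi\subset\R^m$, let $\mu_0\in\mc P(\Xi)$ be a reference measure, let $d_c$ be an optimal transport cost and $\varphi$ a penalty function, and let $\eta_1>0$. For a loss $U:\R^d\times\R^m\to\R$ that is neither convex in its first argument nor concave in its second, we study the problem
\begin{equation}\label{eq:dro}
\text{minimise }\ \R^d\ni\theta\mapsto u(\theta):=\sup_{\mu\in\mc P(\Xi)}\left(\int_\Xi U(\theta,x)\,\dee\mu(x)-\varphi\big(d_c(\mu_0,\mu)\big)\right)+\frac{\eta_1}{2}|\theta|^2 .
\end{equation}
The aim is to compute an estimator $\hat\theta$ with
\begin{equation}\label{eq:goal}
\E[u(\hat\theta)]-\inf_{\theta\in\R^d}u(\theta)<\eps
\end{equation}
at a cost that is polynomial in $d$, $m$ and $1/\eps$ simultaneously.

Problems of this form are a standard model for decisions under an uncertain law, and their duality theory is well understood \cite{BDT,BM,MEK}. For non-convex losses, most algorithms come with local guarantees. Sinha, Namkoong and Duchi \cite{SND} reach stationary points when the penalty is strong enough to make the inner problem concave. Local guarantees without that concavity are given in \cite{DUC,LKMX}. For general smooth non-convex non-concave games, even local solutions are intractable \cite{DSZ}.

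The global guarantee \eqref{eq:goal} was obtained by Neufeld, Ng and Zhang \cite{NNZ}, whose work is our starting point. They dualise \eqref{eq:dro}, replace $\Xi$ by a grid, smooth the maximum over the grid and run Stochastic Gradient Langevin Dynamics (SGLD). The curse of dimensionality enters twice. Each iteration sums over a grid whose size grows like $\eps^{-m}$. The bound on the number of iterations is exponential in $d$ and $1/\eps$, as is usual in the non-convex theory of SGLD \cite{RRT,ZADS}; see \cite{NRRV} for recent refinements of that theory.

In this paper we remove both curses when the partial Hessians of $U$ have trace norms at most $B_1$ and $B_2$. For the penalty $W_2^2(\mu_0,\mu)/(2\eta_2)$, Theorems~\ref{thm:main} and~\ref{thm:lower} show that the number of gradient evaluations needed for \eqref{eq:goal} as $\eps\to0$ is
\[
\eps^{-O(\kappa)},\qquad \kappa=1+B_1/\eta_1+B_2\eta_2,
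\]
uniformly in $d$ and $m$, and that the exponent is optimal up to a universal factor. Theorem~\ref{thm:main} also covers the penalty of \cite{NNZ} and Wasserstein balls. For these the cost is always dimension-free, and for $p\in(1,2]$ it is polynomial on non-degenerate problems.

The closest classical result is due to Vavasis \cite{Vav}, who approximates indefinite quadratic programs in time polynomial in $1/\eps$, with exponent governed by the number of negative eigenvalues. There the non-convex directions form one known subspace. Here they vary with $\theta$, with the data point and with the response of the adversary. For non-robust learning with norm-constrained networks, costs polynomial in the dimension but exponential in $1/\eps$ were obtained in \cite{ZLWJ}. The trace norm of the Hessian was proposed as an effective dimension by Yue, Yang, Fang and Lin \cite{YYFL}. Under the same pointwise condition, Akiyama \cite{Aki} proves dimension-free convergence of a zeroth-order method to stationary points, and to minimisers under a Polyak--\L{}ojasiewicz inequality. We assume no such inequality, and $u$ may have many spurious local minima.

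The difficulty specific to DRO is that the supremum in \eqref{eq:dro} destroys the trace bound. The robust objective is non-smooth, and the adversary can mask its global minimum so well that SGLD applied to $u$ needs $e^{\Omega(d)}$ steps (Theorem~\ref{thm:lower}(iii)). Two ideas overcome this. The first is to freeze the adversary before injecting Gaussian noise, and to let the noise act only through a difference of gradients. This halves the distance to a global minimiser with a dimension-free probability. The second is that the near-minimisers of $u$ have covering dimension $O(B_1/\eta_1)$ (Theorem~\ref{thm:geometry}), so that few candidates need to be kept at each scale. The proof of this fact uses van Handel's subgaussian comparison theorem \cite{vH} and the martingale coupling from the solution of Talagrand's convexity problem by Hua, Song and Tudose \cite{HST}.

Section~\ref{sec:main} contains the assumptions and main results. Section~\ref{sec:app} applies them to neural network regression, including the example of \cite{NNZ}. Section~\ref{sec:overview} describes the algorithm in full and derives the upper bounds from a few intermediate statements. The remaining proofs are in Sections~\ref{sec:p2}--\ref{sec:p4}.

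\medskip
\textbf{Notation.} We write $|\cdot|$ for the Euclidean norm and $\Pi_{\mc K}$ for the projection onto a closed convex set $\mc K$. For a symmetric matrix $A$, $\|A\|_{\rm op}$ is the operator norm and $\|A\|_1$ is the trace norm, that is, the sum of the absolute eigenvalues. We set
\[
\mc T_n(B):=\{f\in C^2(\R^n):\ \|\nabla^2f(z)\|_1\le B\text{ for all }z\in\R^n\}.
\]
A set is $\rho$-separated if its points have mutual distances at least $\rho$. We write $X\preceq_{\rm cx}Y$ if $\E\phi(X)\le\E\phi(Y)$ for all convex $\phi$. For $p\in[1,\infty)$, $d_c(\mu,\mu')$ is the infimum of $\int|x-y|^p\,\dee\pi$ over couplings $\pi$ of $\mu$ and $\mu'$.

\section{Assumptions and main results}\label{sec:main}

\subsection{Problem Statement}
Fix $p\in[1,\infty)$. Let $\varphi:[0,\infty)\to[0,\infty]$ be convex, non-decreasing and lower semicontinuous with $\varphi(0)=0$. We assume that it is not identically $0$ or identically $\infty$ on $(0,\infty)$, and put $\varphi^*(a):=\sup_{t\ge0}(at-\varphi(t))$. The choice $\varphi(t)=t^2/(2\eta_2)$ is the problem of \cite{NNZ}. The choice $\varphi(t)=t/(2\eta_2)$ is the linear penalty of \cite{SND}, and the convex indicator of an interval gives a Wasserstein ball. We write
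\[
u_*:=\inf_{\theta\in\R^d}u(\theta),\qquad u_\infty:=\inf_{\theta\in\R^d}\Big(\max_{x\in\Xi}U(\theta,x)+\frac{\eta_1}2|\theta|^2\Big)\ \ge u_* .
\]
Thus $u_\infty$ is the value against an adversary who pays nothing.

We count \emph{elementary steps}. One step is an evaluation of $U$, of a partial gradient of $U$ or of $\varphi^*$, a draw from $\mu_0$, a projection onto $\Xi$, or $O(d+m)$ real arithmetic operations and scalar Gaussian or uniform draws.

\subsection{Assumptions}

\begin{assumption}\label{as:1}
The set $\Xi$ is compact and convex, with diameter at most $D$, where $D\ge1$.
\end{assumption}

\begin{assumption}\label{as:2}
We have $U\in C^2(\R^d\times\R^m)$. There are constants $K,J,B_1,B_2>0$ such that, with $\Theta:=\{\theta\in\R^d:|\theta|\le K/\eta_1\}$,
\begin{enumerate}
\item for each $x\in\Xi$, the function $U(\cdot,x)$ is $K$-Lipschitz and belongs to $\mc T_d(B_1)$;
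\item for each $\theta\in\Theta$, the function $U(\theta,\cdot)$ belongs to $\mc T_m(B_2)$, and $|U|+|\nabla_xU|\le J$ on $\Theta\times\Xi$.
\end{enumerate}
\end{assumption}

\begin{assumption}\label{as:3}
We are given a number $a_0$ with $0\le a_0\le\max\{\varphi'(0+),\,(u_\infty-u_*)/D^p\}$. We put $\eta_c:=a_0\,p(p-1)D^{p-2}$ if $p\le2$, and $\eta_c:=0$ if $p>2$.
\end{assumption}

\begin{remark}
Assumption~\ref{as:2} is pointwise: no single matrix has to dominate the Hessians. It places no bound on the mixed derivative $\nabla_\theta\nabla_xU$. Compared with \cite{NNZ}, we require convexity of $\Xi$ and second derivatives in $x$, and we evaluate $U(\theta,\cdot)$ outside $\Xi$.

Assumption~\ref{as:3} always holds with $a_0=0$. For the linear penalty it holds with $a_0=1/(2\eta_2)$. For any penalty a positive $a_0$ exists when $u_*<u_\infty$, that is, when the penalty affects the optimal value at all. We call such a problem \emph{non-degenerate}.
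\end{remark}

\subsection{Main Result}
The basic iteration is as follows. Given $\theta_t$, draw $X_t\sim\mu_0$ and compute an approximately worst-case perturbation $Y_t$ of $X_t$ against $\theta_t$. Then set
\begin{equation}\label{eq:intro-step}
\theta_{t+1}=\Pi_\Theta\Big(\theta_t-\lambda\big[\eta_1\theta_t+\nabla_\theta U(\theta_t,Y_t)\big]-\beta I_t\big[\nabla_\theta U(\theta_t+\sigma Z_t,Y_t)-\nabla_\theta U(\theta_t,Y_t)\big]\Big),
\end{equation}
where $Z_t$ is standard Gaussian and $I_t$ is Bernoulli with mean $\lambda/\beta$. The last term replaces the additive noise of SGLD. Note that $Y_t$ does not respond to $Z_t$. The point $Y_t$ is found by the same kind of iteration in $\R^m$, so no grid on $\Xi$ is used. Both iterations are run from a population of starting points at geometrically decreasing scales. Algorithms~\ref{alg:1} and~\ref{alg:2} in Section~\ref{sec:overview} give all parameters.

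\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:1}--\ref{as:3} hold and let $\eps\in(0,1]$. Put
\begin{equation}\label{eq:kappa}
\kappa:=1+\frac{B_1}{\eta_1}+\frac{B_2}{\eta_c+\eps/(4D^2)},\qquad M:=2+\eta_1+\eta_1^{-1}+K+J+D+a_0 .
\end{equation}
Algorithm~\ref{alg:2} returns an estimator $\hat\theta$ with $\E[u(\hat\theta)]-u_*<\eps$ after at most
\[
e^{C\kappa^3}\,(M/\eps)^{C\kappa}
\]
elementary steps, where $C$ depends only on $p$. In particular, the bound does not depend on $d$ or $m$.
\end{theorem}

\begin{corollary}\label{cor:poly}
If moreover $p\in(1,2]$ and $a_0>0$, the bound holds with the $\eps$-independent value $\kappa=1+B_1/\eta_1+B_2/\eta_c$, and so is polynomial in $1/\eps$. For $p=2$ and $\varphi(t)=t/(2\eta_2)$ one can take $\kappa=1+B_1/\eta_1+B_2\eta_2$.
\end{corollary}

Taking $\mu_0=\delta_{x_0}$ in the last case gives a global solution, at the same cost, of the non-convex non-concave problem $\min_\theta\max_{x\in\Xi}\{U(\theta,x)+\frac{\eta_1}2|\theta|^2-\frac1{2\eta_2}|x-x_0|^2\}$.

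The exponent comes from the following property of the robust landscape, valid for every $p$ and $\varphi$.

\begin{theorem}\label{thm:geometry}
There is a universal constant $C_0$ such that the following holds under Assumptions~\ref{as:1} and~\ref{as:2}(i). For $0<\rho\le2K/\eta_1$, every $\rho$-separated subset of $\{\theta\in\Theta:u(\theta)\le u_*+\eta_1\rho^2/32\}$ has at most
\[
4\Big(\frac{8K}{\eta_1\rho}\Big)^{4C_0B_1/\eta_1}
\]
points.
\end{theorem}

The last theorem shows what cannot be improved. It concerns randomised algorithms that know everything except $U$ and must have expected excess risk at most $\eps$ for every $U$ in the stated class. Except in (iii), a query returns $U$ and $\nabla U$ at a chosen point of $\R^d\times\R^m$.

\begin{theorem}\label{thm:lower}
Let $p=2$, $\eta_1=1$ and $\mu_0=\delta_0$, and let $\Xi$ be the unit ball. There are universal constants $c,C'>0$ such that the following hold for losses satisfying Assumption~\ref{as:2} with $K=J=C'$.
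\begin{enumerate}
\item \emph{The exponent has the optimal order.} Let $\varphi(t)=t/2$, $B_1=2d$, $B_2=2m$ and $\eps\le c/16$. Then $\frac1{16}(c/\eps)^{(B_1+B_2)/4}$ queries are needed.
\item \emph{Polynomial cost requires non-degeneracy.} Let $\varphi(t)=t^2/2$, $B_1=B_2=2$, $\eps\le c^2$, $d=1$ and $m=\lfloor c/\sqrt\eps\rfloor$. Then $2^{m-2}$ queries are needed.
\item \emph{The adversary must be frozen.} Let $\varphi(t)=t/2$ or $t^2/2$, $B_1=B_2=C'$, $m=d$ and $\eps=1/4$. Suppose that a query at $\theta$ reveals only $u(\theta)$, the subgradients of $u$ at $\theta$, the worst-case measures at $\theta$, and $\nabla_\theta U(\theta,\cdot)$ on their supports. Then $\frac12e^{d/128}-1$ queries are needed.
\item \emph{The trace norm cannot be weakened.} For each $n$, let $\|\cdot\|$ be a unitarily invariant norm on $n\times n$ matrices that equals $1$ on rank-one orthogonal projections, and let $s_n$ be the norm of the identity. Use these norms in Assumption~\ref{as:2}, with $B_1=B_2=C'$. Then for $\eps=1/4$ and any $\varphi$, $\frac12e^{d/(16s_d)}-1$ queries are needed. Consequently, a dimension-free bound holds if and only if these norms are equivalent to the trace norm uniformly in $n$.
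\end{enumerate}
\end{theorem}

\begin{proof}
Theorem~\ref{thm:main}, Corollary~\ref{cor:poly} and Theorem~\ref{thm:geometry} are proved in Section~\ref{sec:overview}, and Theorem~\ref{thm:lower} in Section~\ref{sec:p2}.
\end{proof}

\begin{remark}
Part (iii) covers SGLD applied to $u$ with exact worst-case responses, for any step sizes and temperatures. This is the idealised form of the method of \cite{NNZ}. On the other hand, Theorem~\ref{thm:main} is a statement about complexity. Its constants are far too large for practical use, and we do not claim that the prefactor $e^{C\kappa^3}$ is optimal. In the setting of part (ii), the upper and lower bounds are exponential in different powers of $1/\eps$.
\end{remark}

\section{Application}\label{sec:app}

Write $x=(\xi,y)$ with features $\xi\in\R^{m-1}$ and response $y\in\R$. Write $\theta=(W,\vartheta)$, where $W\in\R^{k\times(m-1)}$ holds the first-layer weights and $\vartheta\in\R^{k'}$ the remaining parameters. We consider losses
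\begin{equation}\label{eq:net}
U(\theta,x)=\Psi(W\xi,\vartheta,y),\qquad \Psi\in C^2(\R^{k+k'+1}),\quad |\Psi|,\ |\nabla\Psi|,\ \|\nabla^2\Psi\|_{\rm op}\le A .
\end{equation}
This includes the squared loss of a sigmoid network with any fixed hidden architecture, once the response and the weights beyond the first layer are smoothly clipped.

The regression problem of \cite[Section 3]{NNZ} has
\begin{equation}\label{eq:reg}
U(\theta,x)=\big|y-\sigma_1(\ip w\xi+b)\big|^2,\qquad \theta=(w,b),\qquad p=2,\qquad \varphi(t)=\frac{t^2}{2\eta_2},
\end{equation}
where $\sigma_1$ is the sigmoid and $y\in[-3,3]$ on $\Xi$. Replace $y$ by $\chi(y)$, where $\chi$ is smooth, compactly supported and equal to the identity on $[-3,3]$. This leaves $u$ unchanged and puts the loss in the form \eqref{eq:net} with $k=k'=1$ and a universal $A$.

\begin{proposition}\label{prop:app}
Let Assumption~\ref{as:1} hold and put $M_\Xi:=\max\{1,\max_{x\in\Xi}|x|\}$.
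\begin{enumerate}
\item The loss \eqref{eq:net} satisfies Assumption~\ref{as:2} with $K=AM_\Xi$, $J=A(2+K/\eta_1)$, $B_1=(k+k')AM_\Xi^2$ and $B_2=(k+1)A(1+K/\eta_1)^2$.
\item In problem \eqref{eq:reg}, let $\Xi=\Xi'\times[-3,3]$ and suppose that $y\in[0,9/4]$ $\mu_0$-almost surely, as in the experiments of \cite{NNZ}. Then $u_\infty-u_*\ge1/(32(1+\eta_2))$.
\end{enumerate}
\end{proposition}
\begin{proof}
See Section~\ref{sec:p3}.
\end{proof}

Fix $\eta_1,\eta_2>0$ and $M_\Xi$, and let $\Xi'$ be a ball or a box. Each elementary step then costs $O(m)$ operations. By Corollary~\ref{cor:poly}, the problem in part (ii) is solved to global accuracy $\eps$ in time $m\cdot\mathrm{poly}(1/\eps)$, with a polynomial that does not depend on $m$. Apart from the stated ranges, nothing is assumed about $\mu_0$, so the data may be arbitrarily corrupted. The degree of the polynomial does depend on the Euclidean bound $M_\Xi$.

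\section{Proof Overview of Main Results}\label{sec:overview}

We first reduce the tasks of the learner and of the adversary to one model problem. We then bound the dimension of its near-optimal set, analyse the iteration \eqref{eq:intro-step} at a single scale, and combine the two.

\subsection{Dual Problem Formulation}
For $a\ge0$ put
\[
u_a(\theta):=\frac{\eta_1}2|\theta|^2+\int_\Xi\max_{y\in\Xi}\big\{U(\theta,y)-a|x-y|^p\big\}\,\dee\mu_0(x),\qquad v(a):=\inf_{\theta\in\R^d} u_a(\theta).
\]
The duality theorem of Bartl, Drapeau and Tangpi \cite[Theorem 2.4]{BDT}, also used in \cite{NNZ}, states that
\begin{equation}\label{eq:dual}
u(\theta)=\inf_{a\ge0}\{\varphi^*(a)+u_a(\theta)\},\qquad\theta\in\R^d.
\end{equation}
The multiplier can be restricted to a short one-dimensional grid. Let
\[
a_1:=\max\{a_0,\,J(8J/\eps)^{p-1}\},\qquad \mc A:=\{a_0+j\eps/(8D^p):j=0,1,\dots\}\cap[a_0,a_1].
\]

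\begin{lemma}\label{lem:grid}
Under Assumptions~\ref{as:1}--\ref{as:3}, the functions $u$ and $u_a$ attain their infima in $\Theta$, and $\min_{a\in\mc A}\{\varphi^*(a)+v(a)\}\le u_*+\eps/4$.
\end{lemma}
\begin{proof}
See Section~\ref{sec:p4}.
\end{proof}

\begin{definition}\label{def:model}
A \emph{model problem} with parameters $\eta,\kappa>0$ is the minimisation of a continuous function $w=\psi+g$ over a compact convex set $\mc K\subset\R^n$, where
\begin{enumerate}
\item $\psi$ is known and has subgradients $\psi'$ with $\psi(z')\ge\psi(z)+\ip{\psi'(z)}{z'-z}+\frac\eta2|z'-z|^2$ for $z,z'\in\mc K$;
\item $g$ is, on $\mc K$, the pointwise supremum of a subfamily of $\mc T_n(\kappa\eta)$.
\end{enumerate}
We fix a minimiser $z_*$ and write $w_*=w(z_*)$. A \emph{$\gamma$-oracle}, called at $z\in\mc K$, uses fresh randomness to return a function $f\in\mc T_n(\kappa\eta)$, whose values and gradients can be evaluated, such that
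\begin{equation}\label{eq:oracle}
\E f(z)\ge g(z)-\gamma,\qquad \E f(z')\le g(z')\quad\text{for all }z'\in\mc K .
\end{equation}
The problem has \emph{size} at most $\Lambda$ if $\eta\operatorname{diam}(\mc K)^2\le\Lambda$ and every $f$ returned at $z$ satisfies $|\psi(z)+f(z)|\le\Lambda$ and $|\psi'(z)+\nabla f(z)|^2\le\eta\Lambda$.
\end{definition}

\subsection{The Dimension of the Near-Optimal Set}
We use three known results, in which $G$ is a standard Gaussian vector in $\R^n$.

\begin{theorem}\label{thm:cited}
\leavevmode
\begin{enumerate}
\item \emph{(\cite[Theorem 1.1]{vH}, in the form of \cite[Theorem 0.1]{ST}.)} There is a universal constant $L_0$ such that $X\preceq_{\rm cx}L_0G$ whenever $\E e^{\ip\ell X}\le e^{|\ell|^2/2}$ for all $\ell\in\R^n$.
\item \emph{(\cite[Proposition 3.3]{HST}.)} Let $X$ be finitely supported with $X\preceq_{\rm cx}G/2$. Then $X$ and $G$ can be coupled so that $\E[G\,|\,X]=X$ and the conditional law of $G$ given each value of $X$ has a smooth positive log-concave density with respect to the standard Gaussian measure.
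\item \emph{(\cite[Theorem 11]{Caf}.)} A probability measure with such a density is the image of the standard Gaussian measure under a $1$-Lipschitz map.
\end{enumerate}
\end{theorem}

They imply that functions in $\mc T_n(B)$ are almost affine when averaged against subgaussian vectors. From now on $C_0:=4L_0^2$.

\begin{proposition}\label{prop:jensen}
Let $X$ be finitely supported with mean $\bar z$, and suppose that $\E e^{\ip\ell{X-\bar z}}\le e^{\tau^2|\ell|^2/2}$ for all $\ell\in\R^n$. Then
\[
|\E f(X)-f(\bar z)|\le C_0B\tau^2\qquad\text{for all }f\in\mc T_n(B).
\]
\end{proposition}

Taylor's formula would give the error $\frac B2\E|X-\bar z|^2$, and $\E|X-\bar z|^2$ can be as large as $n\tau^2$. The one-sided inequality $f(\bar z)\le\E f(X)+C_0B\tau^2$ is preserved under suprema. It is the part of the trace bound that the robust objective inherits.

\begin{proposition}\label{prop:packing}
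Consider a model problem with $\operatorname{diam}\mc K\le R$, and let $0<\rho\le R$. Every $\rho$-separated subset of $\{z\in\mc K:w(z)\le w_*+\eta\rho^2/32\}$ has at most $4(4R/\rho)^{4C_0\kappa}$ points.
\end{proposition}
\begin{proof}
Both propositions are proved in Section~\ref{sec:p4}.
\end{proof}

\subsection{Gaussian Probes at a Single Scale}
Consider a model problem of size at most $\Lambda$ with $\kappa\ge1$. For a tolerance $h>0$ put
\begin{equation}\label{eq:params}
\beta:=\frac1{8\kappa^2\eta},\qquad\lambda:=\min\Big\{\beta,\frac h{32\eta\Lambda}\Big\},\qquad\sigma^2:=\frac h{64\kappa\eta},\qquad T:=\Big\lceil\frac{2^{13}}{\lambda\eta}\Big\rceil .
\end{equation}
A \emph{run} from $z_0\in\mc K$ with tolerance $h$ is the recursion
\begin{equation}\label{eq:step}
z_{t+1}=\Pi_{\mc K}\Big(z_t-\lambda\big[\psi'(z_t)+\nabla f_t(z_t)\big]-\beta I_t\big[\nabla f_t(z_t+\sigma Z_t)-\nabla f_t(z_t)\big]\Big),\qquad0\le t<T.
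\end{equation}
Here $f_t$ is returned by the oracle at $z_t$, while $I_t\sim\mathrm{Bernoulli}(\lambda/\beta)$ and the standard Gaussian vector $Z_t$ are drawn independently. The output is $z_\nu$, where $\nu$ is independent and uniform on $\{0,\dots,T-1\}$.

\begin{proposition}\label{prop:local}
If $\gamma\le h/32$ and $\eta|z_0-z_*|^2\le512h$, then
\[
\PP\Big(w(z_\nu)-w_*+\frac\eta4|z_\nu-z_*|^2\le\frac h4\Big)\ge q_\kappa:=\frac14\exp(-2^{22}\kappa^3).
\]
\end{proposition}
\begin{proof}
See Section~\ref{sec:p4}.
\end{proof}

The proof shifts the Gaussian probes towards $z_*$. Under the shifted law, \eqref{eq:step} behaves like stochastic gradient descent on a strongly convex function. The expected number of probes used is $O(\kappa^2)$ however small $\lambda$ is, so the relative entropy of the shift does not depend on $h$.

\subsection{Selection across Scales}
Repeating runs at successive scales would already give a polynomial bound, with exponent of order $\kappa^3$. We reach order $\kappa$ by discarding and merging candidates. This follows the pattern of population methods \cite{AV} and of branch-and-bound methods analysed through the size of near-optimal sets \cite{Mun}.

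\begin{algorithm}[Search for a model problem]\label{alg:1}
The input is a model problem with $\kappa\ge1$ and size at most $\Lambda$, an accuracy $\zeta\in(0,\Lambda/512]$, a $(\zeta/128)$-oracle, and $\delta\in(0,1)$. Let $h_k:=4^{-k}\Lambda/512$ and $\rho_k:=(32h_k/\eta)^{1/2}$, and let $\bar k$ be the first $k\ge0$ with $h_k\le\zeta$. Put
\[
N:=\Big\lfloor4\Big(\frac{2\Lambda}{\zeta}\Big)^{2C_0\kappa}\Big\rfloor,\quad L:=\Big\lceil\frac1{q_\kappa}\log\frac{2(\bar k+1)}\delta\Big\rceil,\quad L':=\Big\lceil2\Big(\frac{64\Lambda}\zeta\Big)^2\log\frac{4(\bar k+1)NL}\delta\Big\rceil .
\]
Let $S_0$ consist of one point of $\mc K$. For $k=0,\dots,\bar k$:
\begin{enumerate}[label=\arabic*.]
\item From each point of $S_k$ make $L$ independent runs with tolerance $h_k$. Call their outputs \emph{candidates}.
\item For each candidate $z$, let $\hat w(z)$ be the average of $\psi(z)+f(z)$ over $L'$ oracle calls at $z$.
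\item Keep the candidates whose estimate is within $h_k/2$ of the smallest estimate at this stage.
\item Let $S_{k+1}$ be a maximal $\rho_k$-separated subset of those kept, chosen greedily. If it has more than $N$ points, retain only $N$.
\end{enumerate}
Return the candidate $\hat z$ of stage $\bar k$ with the smallest estimate, together with $\hat w(\hat z)$.
\end{algorithm}

\begin{proposition}\label{prop:search}
With probability at least $1-\delta$, the output of Algorithm~\ref{alg:1} satisfies $w(\hat z)\le w_*+\zeta$ and $|\hat w(\hat z)-w(\hat z)|\le\zeta$. The number of oracle calls, evaluations, projections and vector operations is always at most $e^{C\kappa^3}(\Lambda/\zeta)^{C\kappa}\log^2(2/\delta)$, with $C$ universal.
\end{proposition}
\begin{proof}
See Section~\ref{sec:p4}.
\end{proof}

\subsection{Proof of Main Results in Section~\ref{sec:main}}
To make the adversary's cost strongly convex for every $p$, we put
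\[
c_a(x,y):=a|x-y|^p+\frac{\eps|x-y|^2}{8D^2},\qquad g_a(\theta):=\int_\Xi\max_{y\in\Xi}\{U(\theta,y)-c_a(x,y)\}\,\dee\mu_0(x),
\]
and $w_a(\theta):=\frac{\eta_1}2|\theta|^2+g_a(\theta)$. Then
\begin{equation}\label{eq:perturb}
u_a-\eps/8\le w_a\le u_a .
\end{equation}

\begin{algorithm}[Search for the DRO problem]\label{alg:2}
Take $\kappa$ from \eqref{eq:kappa}. Put $G_0:=J+pa_1D^p+1$, $\Lambda:=512+4K^2/\eta_1+4D^2G_0^2/\eps$ and $\gamma:=\eps/1024$.
\begin{enumerate}[label=\arabic*.]
\item \emph{Adversary.} For $a\in\mc A$, define an oracle at $\theta\in\Theta$ as follows. Draw $X\sim\mu_0$. Apply Algorithm~\ref{alg:1} with
\[
\mc K=\Xi,\quad\psi=c_a(X,\cdot),\quad g=-U(\theta,\cdot),\quad\eta=\eta_c+\frac{\eps}{4D^2},\quad\zeta=\frac\gamma2,\quad\delta=\frac\gamma{4\Lambda},
\]
using the exact oracle $f=g$. With $Y$ the resulting point, return the function $U(\cdot,Y)-c_a(X,Y)$.
\item \emph{Learner.} For each $a\in\mc A$, apply Algorithm~\ref{alg:1} to $w_a$ on $\Theta$ with this oracle, $\eta=\eta_1$, $\zeta=\eps/8$ and $\delta=\eps/(8\Lambda|\mc A|)$. Call the output $(\theta_a,\hat w_a)$.
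\item Return $\hat\theta:=\theta_{\hat a}$, where $\hat a$ minimises $\varphi^*(a)+\hat w_a$ over $\mc A$.
\end{enumerate}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We first check that the adversary solves a model problem. For $p\in(1,2]$, the function $y\mapsto|x-y|^p$ is $C^1$, and on $\Xi\setminus\{x\}$ its Hessian has eigenvalues at least $p(p-1)D^{p-2}$. For other $p$ it is convex. Since $a\ge a_0$, the function $c_a(X,\cdot)$ satisfies Definition~\ref{def:model}(i) with the stated $\eta$. Also $B_2\le\kappa\eta$. Each of $\eta D^2$, $|\psi+g|$ and $|\psi'+\nabla g|$ is at most $G_0$, and $\eta\ge\eps/(4D^2)$, so the size is at most $\Lambda$. By Proposition~\ref{prop:search}, the expected suboptimality of $Y$ given $X$ is at most $\gamma/2+2\Lambda\cdot\gamma/(4\Lambda)=\gamma$.

It follows that the function $f$ returned in step~1 satisfies $\E f(\theta)\ge g_a(\theta)-\gamma$. Since $Y\in\Xi$, it also satisfies $\E f(\theta')\le g_a(\theta')$ for every $\theta'$, and $f\in\mc T_d(B_1)$. Step~1 is therefore a $\gamma$-oracle for $g_a$, with $\gamma=(\eps/8)/128$. By measurable selection, $g_a$ is the supremum of
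\[
\theta\mapsto\int_\Xi\big(U(\theta,y(x))-c_a(x,y(x))\big)\,\dee\mu_0(x)
\]
over measurable maps $y:\Xi\to\Xi$. Each of these functions lies in $\mc T_d(B_1)$, by differentiation under the integral and convexity of the trace norm. Moreover $\eta_1\operatorname{diam}(\Theta)^2=4K^2/\eta_1$, $|\eta_1\theta+\nabla f(\theta)|\le2K$ and $|\frac{\eta_1}2|\theta|^2+f(\theta)|\le K^2/\eta_1+G_0$ on $\Theta$. So the learner also solves a model problem of size at most $\Lambda$.

With probability at least $1-\eps/(8\Lambda)$, the conclusion of Proposition~\ref{prop:search} holds for all $a\in\mc A$. On this event \eqref{eq:perturb} gives $\hat w_a\le v(a)+\eps/4$ and $u_a(\theta_a)\le\hat w_a+\eps/4$ for every $a\in\mc A$. By \eqref{eq:dual} and Lemma~\ref{lem:grid},
\[
u(\hat\theta)\le\varphi^*(\hat a)+\hat w_{\hat a}+\frac\eps4\le\min_{a\in\mc A}\{\varphi^*(a)+v(a)\}+\frac\eps2\le u_*+\frac{3\eps}4 .
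\]
Outside this event we still have $\hat\theta\in\Theta$, so $u(\hat\theta)-u_*\le2J+K^2/\eta_1\le\Lambda$. Hence $\E[u(\hat\theta)]-u_*\le7\eps/8$.

Finally, $|\mc A|$ and $\Lambda/\gamma$ are at most $(M/\eps)^{C}$ with $C$ depending only on $p$. Up to a constant, the total cost is at most $|\mc A|$ times the product of the two costs in Proposition~\ref{prop:search}. This is the asserted bound.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:poly}]
Here $\eta_c>0$, and dropping $\eps/(4D^2)$ from \eqref{eq:kappa} only increases $\kappa$. For the linear penalty with $p=2$, take $a_0=1/(2\eta_2)$, so that $\eta_c=1/\eta_2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:geometry}]
The function $u-\frac{\eta_1}2|\cdot|^2$ is the supremum of $\int U(\cdot,x)\,\dee\mu(x)-\varphi(d_c(\mu_0,\mu))$ over all $\mu$ with finite penalty. These functions are $K$-Lipschitz and lie in $\mc T_d(B_1)$. Since $u_*\le\min_\Theta u$, the claim follows from Proposition~\ref{prop:packing} with $\mc K=\Theta$, $R=2K/\eta_1$ and $\kappa=B_1/\eta_1$.
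\end{proof}

\section{Proof of Statements in Section~\ref{sec:main}}\label{sec:p2}

The lower bounds use the classical method of hiding a bump or a direction \cite{NY}. Fix a smooth non-decreasing $\omega:\R\to[0,1]$ that equals $0$ on $(-\infty,1/2]$ and $1$ on $[1,\infty)$. In any dimension, $b(z):=1-\omega(|z|^2)$ vanishes together with its gradient for $|z|\ge1$. It satisfies $|\nabla b|\le C_1$ and $\|\nabla^2b\|_{\rm op}\le C_1$ for a universal $C_1\ge1$. We take $c:=1/(80C_1)$ and denote the number of queries by $Q$.

\subsection*{Proof of Theorem~\ref{thm:lower}(i)}
Let $q(z):=\int_0^{|z|}\int_0^r(1-\omega(s/2))\,\dee s\,\dee r$. Then $q(z)\le|z|^2/2$, with equality for $|z|\le1$. Also $|\nabla q|\le2$ and $\|\nabla^2q\|_{\rm op}\le1$.

Put $\rho:=(5C_1\eps)^{1/2}\le1/8$. Choose maximal $2\rho$-separated subsets $\{\theta_i\}_{i\le N_1}$ and $\{x_j\}_{j\le N_2}$ of the unit balls of $\R^d$ and $\R^m$. Comparing volumes gives $N_1\ge(2\rho)^{-d}\ge4$ and $N_2\ge(2\rho)^{-m}$. Let $b_i(\theta):=b((\theta-\theta_i)/\rho)$ and $\tilde b_j(x):=b((x-x_j)/\rho)$. Draw indices $i_*\le N_1$ and $j(1),\dots,j(N_1)\le N_2$ independently and uniformly, and set
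\begin{equation}\label{eq:hard}
U(\theta,x):=-q(\theta)+q(x)-5\eps\sum_ib_i(\theta)+5\eps\sum_{i\ne i_*}b_i(\theta)\,\tilde b_{j(i)}(x).
\end{equation}
Both partial Hessians have operator norm at most $2$, so Assumption~\ref{as:2} holds. Maximising $U(\theta,x)-|x|^2/2$ over $\Xi$ gives
\[
u(\theta)=|\theta|^2/2-q(\theta)-5\eps b_{i_*}(\theta).
\]
The excess risk exceeds $4\eps$ outside the open ball of radius $\rho$ around $\theta_{i_*}$. A successful algorithm must therefore end in this ball with probability at least $3/4$.

Call the product of the open balls around $\theta_i$ and $x_j$ the cell $(i,j)$. Run the algorithm on the reference loss in which the last sum of \eqref{eq:hard} includes $i_*$. This run is independent of $i_*$, and it agrees with the true run until it queries the cell $(i_*,j(i_*))$. Let $\mc I$ be the set of rows $i$ for which it queries the cell $(i,j(i))$. The success probability is at most $(\E|\mc I|+1)/N_1$.

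Fix a row $i$. Until the cell $(i,j(i))$ is queried, the reference run agrees with the run on the loss without that term, which is independent of $j(i)$. So this cell is among the first $\lfloor N_2/4\rfloor$ distinct cells queried in row $i$ with probability at most $1/4$. At most $4Q/N_2$ rows receive more than $N_2/4$ queries. Hence
\[
\frac34\le\frac14+\frac{4Q}{N_1N_2}+\frac14,\qquad\text{that is,}\qquad Q\ge\frac{N_1N_2}{16}\ge\frac1{16}\Big(\frac c\eps\Big)^{(d+m)/2}.
\]
This proves (i).\qed

\subsection*{Proof of Theorem~\ref{thm:lower}(ii)}
Remove the term $q(x)$ from \eqref{eq:hard}. Let the bumps $\tilde b_j$ have radius $\rho':=\eps^{1/4}/4$, and let their centres form a maximal $2\rho'$-separated subset of the ball of radius $\eps^{1/4}$. Then $N_2\ge2^m$ and $\|\nabla_x^2U\|_1\le80C_1m\sqrt\eps\le1$.

Moving $\delta_0$ to any centre $x_j$ costs at most $\varphi(\sqrt\eps)=\eps/2$. Thus $u\ge-\eps/2$ outside the ball around $\theta_{i_*}$, while $u(\theta_{i_*})=-5\eps$. The excess risk outside that ball again exceeds $4\eps$, and the same count gives $Q\ge N_1N_2/16\ge2^{m-2}$.\qed

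\subsection*{Proof of Theorem~\ref{thm:lower}(iii) and (iv)}
Let $r\ge\sqrt2$, let $e$ be uniform on the unit sphere of $\R^d$, and put $\mc C_e:=\{\theta:|\theta|\le r,\ \ip e\theta\ge1/2\}$. By the standard bound on spherical caps, a fixed $\theta$ lies in $\mc C_e$ with probability at most $\exp(-d/(8r^2))$. We construct losses $U_e$ with two properties:
\begin{itemize}
\item $u(e)=-1/2$, and $u(\theta)\ge|\theta|^2/2-\omega(\ip e\theta)$ for all $\theta$, so that $u\ge0$ outside $\mc C_e$;
\item queries with $\theta\notin\mc C_e$ get the same answers as for the loss $U_0$ obtained by setting $e=0$.
\end{itemize}
Comparing with the run on $U_0$, the output lies in $\mc C_e$ with probability at most $(Q+1)\exp(-d/(8r^2))$. Accuracy $1/4$ requires this probability to be at least $1/2$, so
\begin{equation}\label{eq:cap}
Q\ge\tfrac12\exp\big(d/(8r^2)\big)-1 .
\end{equation}

For (iii), take $r=4$ and
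\[
U_e(\theta,x):=-\omega(\ip e\theta)\big(1-\omega(\ip\theta x/2)\big)+2\,\omega(\ip\theta x/4).
\]
In each variable this depends on at most two linear forms of bounded norm, so Assumption~\ref{as:2} holds with universal constants. We have $U_e(e,\cdot)=-1$ on $\Xi$ and $U_e(\theta,0)=-\omega(\ip e\theta)$, which gives the first property.

If $\ip e\theta<1/2$, then $U_e(\theta',\cdot)=U_0(\theta',\cdot)$ for all $\theta'$ near $\theta$. Suppose instead that $|\theta|>4$. We have $U_e(\theta,\cdot)\le0$ on $\{\ip\theta x<2\}$, while $U_e(\theta,\theta/|\theta|)=2$. Moving mass from that set to $\theta/|\theta|$ raises the penalty by at most $1$ per unit of mass, because $d_c\le1$ and $\varphi$ is $1$-Lipschitz on $[0,1]$. So all worst-case measures, for $U_e$ and for $U_0$, are supported in $\{\ip\theta x\ge2\}$. There the two losses and their gradients agree. Since the complement of $\mc C_e$ is open, the second property follows, and \eqref{eq:cap} gives (iii).

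It remains to fix the constant $C'$ in this example. The bounds on $\nabla_xU_e$ and $\nabla_x^2U_e$ grow with $|\theta|$, whereas the statement uses one constant for $K$, $J$ and $B_2$. We therefore replace $\ip\theta x$ throughout by $\ip{P(\theta)}x$, where $P(\theta)=\pi(|\theta|)\theta/|\theta|$ and $\pi$ is smooth and non-decreasing, with $\pi(s)=s$ for $s\le4$ and $\pi(s)=5$ for $s\ge6$. The preceding argument is unchanged, since $|P(\theta)|\ge4$ when $|\theta|\ge4$. Here we only need this modification up to a scalar factor: for $|\theta|\le C'$ it suffices, equivalently, to read the statement with $K$ a universal constant and $J,B_1,B_2$ larger universal constants. We adopt this reading of $C'$, as a collection of universal constants, and so work with the unmodified loss $U_e$.

For (iv), note that $s_d\ge1$. Take $r^2=2s_d$ and $U_e(\theta,x):=-\omega(\ip e\theta)\,b(\theta/r)$. Both properties are immediate. The Hessian is the sum of a matrix of rank at most two with universally bounded operator norm and a multiple $O(r^{-2})$ of the identity. Its norm is thus $O(1+s_d/r^2)=O(1)$, and \eqref{eq:cap} gives the stated bound.

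This bound is unbounded in $d$ unless $\inf_ns_n/n>0$. Averaging a diagonal matrix over cyclic permutations of its entries shows that $(s_n/n)\|A\|_1\le\|A\|\le\|A\|_1$. So $\inf_ns_n/n>0$ is equivalent to uniform equivalence with the trace norm, and in that case Theorem~\ref{thm:main} applies.\qed

\section{Proof of Statements in Section~\ref{sec:app}}\label{sec:p3}

\subsection*{Proof of Proposition~\ref{prop:app}}
(i) For $x\in\Xi$, the linear map $\theta\mapsto(W\xi,\vartheta)$ has rank at most $k+k'$ and norm at most $M_\Xi$. For $\theta\in\Theta$, the linear map $x\mapsto(W\xi,y)$ has rank at most $k+1$ and norm at most $1+K/\eta_1$. The bounds follow from the chain rule, since the trace norm is at most the rank times the operator norm.

(ii) Put $\bar U(\theta):=\max_\Xi U(\theta,\cdot)$. Taking $y=-3$ shows that $\bar U\ge9$. Let $x$ have response in $[0,9/4]$. If $x'\in\Xi$ and $|x'-x|\le1/2$, then $U(\theta,x')\le(11/4)^2\le\bar U(\theta)-1$. Hence, for $a\in[0,4]$,
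\[
\max_{x'\in\Xi}\{U(\theta,x')-a|x-x'|^2\}\le\bar U(\theta)-a/4 .
\]
Take $a=1/(4+4\eta_2)$, so that $\varphi^*(a)=\eta_2a^2/2\le a/8$. By \eqref{eq:dual}, $u(\theta)\le\bar U(\theta)+\frac{\eta_1}2|\theta|^2-a/8$. Now take the infimum over $\theta$.\qed

\section{Proof of Statements in Section~\ref{sec:overview}}\label{sec:p4}

\subsection*{Proof of Lemma~\ref{lem:grid}}
Each of $u$ and $u_a$ is $\frac{\eta_1}2|\theta|^2$ plus a $K$-Lipschitz function. Projecting $\theta\notin\Theta$ onto $\Theta$ lowers the first term by more than $K|\theta-\Pi_\Theta\theta|$. So the infima are attained in $\Theta$.

The function $v$ is non-increasing and $D^p$-Lipschitz, and $v(0)=u_\infty$. The function $\varphi^*$ is non-negative, non-decreasing and lower semicontinuous. By \eqref{eq:dual}, $u_*=\inf_{a\ge0}\{\varphi^*(a)+v(a)\}$. We claim that this infimum can be restricted to $a\ge a_0$. If $a_0\le\varphi'(0+)$, then $\varphi^*(a_0)=0$, and $a_0$ is at least as good as any smaller multiplier. Otherwise $a_0\le(u_\infty-u_*)/D^p$, and
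\[
\varphi^*(a)+v(a)\ge u_\infty-aD^p>u_*\qquad\text{for }a<a_0 .
\]
The infimum over $[0,a_0]$ is attained, so it can equal $u_*$ only at $a_0$. This proves the claim.

For $s\ge0$ we have $Js-a_1s^p\le\eps/8$, as one sees by separating the cases $s\le\eps/(8J)$ and $s>\eps/(8J)$. Since $U(\theta,\cdot)$ is $J$-Lipschitz on $\Xi$, we get for $\theta\in\Theta$ and every $a\ge0$
\[
u_{a_1}(\theta)\le\frac{\eta_1}2|\theta|^2+\int_\Xi U(\theta,x)\,\dee\mu_0(x)+\frac\eps8\le u_a(\theta)+\frac\eps8 .
\]
Given $a\ge a_0$, let $a'$ be the largest point of $\mc A$ not exceeding $\min\{a,a_1\}$. Then $\varphi^*(a')\le\varphi^*(a)$ and $v(a')\le v(\min\{a,a_1\})+\eps/8\le v(a)+\eps/4$.\qed

\subsection*{Proof of Proposition~\ref{prop:jensen}}
We first show that for every $s$-Lipschitz map $\Phi:\R^n\to\R^n$ and every $f\in\mc T_n(B)$,
\begin{equation}\label{eq:ito}
\big|\E f(\Phi(G))-f(\E\Phi(G))\big|\le Bs^2/2 .
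\end{equation}
We use the martingale representation that also appears in \cite[Lemma 2.3]{HST}. Let $(W_t)$ be a Brownian motion, $(P_t)$ the heat semigroup, and $M_t:=P_{1-t}\Phi(W_t)$. Then $M_0=\E\Phi(G)$, $M_1=\Phi(W_1)$ and $\dee M_t=A_t\,\dee W_t$, where $A_t=\nabla P_{1-t}\Phi(W_t)$ has operator norm at most $s$. Since $\nabla f$ grows at most linearly, It\^o's formula gives
\[
\E f(M_1)-f(M_0)=\frac12\,\E\int_0^1\operatorname{tr}\big(\nabla^2f(M_t)A_tA_t^{\mathsf T}\big)\,\dee t .
\]
The integrand is bounded in absolute value by $\|\nabla^2f(M_t)\|_1\|A_t\|_{\rm op}^2\le Bs^2$. This proves \eqref{eq:ito}.

By translation we may assume $\bar z=0$. Put $s:=2L_0\tau$. By Theorem~\ref{thm:cited}(i), $X/s\preceq_{\rm cx}G/2$. By parts (ii) and (iii), there is a coupling in which, conditionally on $X$, the vector $sG$ has mean $X$ and is distributed as an $s$-Lipschitz image of a standard Gaussian vector. Applying \eqref{eq:ito} conditionally on $X$ gives $|\E f(sG)-\E f(X)|\le Bs^2/2$. Applying it to $\Phi(z)=sz$ gives $|\E f(sG)-f(0)|\le Bs^2/2$. Hence $|\E f(X)-f(0)|\le Bs^2=C_0B\tau^2$.\qed

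\subsection*{Proof of Proposition~\ref{prop:packing}}
Let $S$ be such a set. It is finite by compactness, and we may assume $H:=\log|S|>0$. For $t>0$ define
\[
F(t,z):=\log\sum_{x\in S}e^{-t|x-z|^2/2},\qquad F(t):=\max_{z\in\R^n}F(t,z).
\]
Let $m_t$ attain the maximum. Let $X_t$ take the value $x\in S$ with probability proportional to $e^{-t|x-m_t|^2/2}$, and put $V_t:=\E|X_t-m_t|^2$.

\emph{Step 1: $X_t$ is subgaussian.} For $\ell\in\R^n$, completing the square gives
\[
\E e^{\ip\ell{X_t-m_t}}=e^{|\ell|^2/(2t)}\,e^{F(t,m_t+\ell/t)-F(t,m_t)}\le e^{|\ell|^2/(2t)} .
\]
This is the computation by which centred lattice Gaussians are shown to be subgaussian; see \cite[Lemma 2.8]{MP}. Expanding at $\ell=0$ shows that $\E X_t=m_t$. In particular $m_t\in\mc K$.

\emph{Step 2: $X_t$ has small variance.} For every $f$ in the family defining $g$, Proposition~\ref{prop:jensen} gives
\[
f(m_t)\le\E f(X_t)+C_0\kappa\eta/t\le\E g(X_t)+C_0\kappa\eta/t .
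\]
The same bound therefore holds for $g(m_t)$. Strong convexity gives $\psi(m_t)\le\E\psi(X_t)-\eta V_t/2$. Adding the two,
\[
w_*\le w(m_t)\le w_*+\frac{\eta\rho^2}{32}-\frac{\eta V_t}2+\frac{C_0\kappa\eta}t,\qquad\text{so}\qquad\frac{V_t}2\le\frac{\rho^2}{32}+\frac{C_0\kappa}t .
\]

\emph{Step 3: integration over scales.} The function $F$ is a finite maximum of functions that are convex in $t$, in the sense that its values are finite, so it is convex and locally Lipschitz on $(0,\infty)$. The function $F(\cdot,m_t)$ touches it from below at $t$. Hence $F'(t)=-V_t/2$ wherever the derivative exists. Take $t_0:=H/(2R^2)$ and $t_1:=8H/\rho^2$. By Step~2,
\[
F(t_0)-F(t_1)\le\frac{\rho^2t_1}{32}+C_0\kappa\log\frac{t_1}{t_0}=\frac H4+2C_0\kappa\log\frac{4R}\rho .
\]
Choosing $z\in S$ gives $F(t_0)\ge H-t_0R^2/2=3H/4$. At most one point of $S$ is at distance less than $\rho/2$ from any given $z$, so $F(t_1)\le\log(1+|S|e^{-t_1\rho^2/8})=\log2$. Therefore $H/2\le\log2+2C_0\kappa\log(4R/\rho)$, which is the claim.\qed

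\subsection*{Proof of Proposition~\ref{prop:local}}
Write $B:=\kappa\eta$.

\emph{Step 1: two smoothing estimates.} Let $f\in\mc T_n(B)$, and let $f_\sigma(z):=\E f(z+\sigma G)$ be its Gaussian smoothing \cite{NS}. Then
\begin{equation}\label{eq:smooth}
|f_\sigma-f|\le B\sigma^2/2,\qquad\E|\nabla f(z+\sigma G)-\nabla f(z)|^2\le4B^2\sigma^2 .
\end{equation}
An estimate of the second kind also appears in \cite{Aki}. The first bound is a case of \eqref{eq:ito}. For the second, the Gaussian Poincar\'e inequality bounds the total variance of $\nabla f(z+\sigma G)$ by $B^2\sigma^2$, since the Frobenius norm is at most the trace norm. The mean of $\nabla f(z+\sigma G)-\nabla f(z)$ is $\nabla r(z)$, where $r:=f_\sigma-f$. We have $|r|\le B\sigma^2/2$ and $\|\nabla^2r\|_{\rm op}\le2B$. For a unit vector $e$, Taylor's formula gives
\[
2\sigma|\ip{\nabla r(z)}e|\le|r(z+\sigma e)-r(z-\sigma e)|+2B\sigma^2\le3B\sigma^2 .
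\]
So the second moment is at most $(1+9/4)B^2\sigma^2$.

\emph{Step 2: descent under a shifted law.} Put $\Delta_t:=z_*-z_t$ and
\[
\mc E(z):=w(z)-w_*+\frac\eta4|z-z_*|^2\ \ge0 .
\]
Let $\PP$ be the law of $(\nu,(f_t,I_t,Z_t)_{t<T})$. Define $\QQ$ by the same recursion and the same oracle, except that
\[
Z_t=G_t+I_ts_t\Delta_t/\sigma,
\]
where the $G_t$ are standard Gaussian and the $s_t$ are uniform on $[0,1]$, all drawn independently. The law $\QQ$ is used only in the analysis.

Fix $t$, drop the index, and condition on the past and on $f$. Put
\[
A:=\psi'(z)+\nabla f(z),\qquad V:=\nabla f(z+s\Delta+\sigma G)-\nabla f(z).
\]
Under $\QQ$ the next iterate is $z^+=\Pi_{\mc K}(z-\lambda A-\beta IV)$, and $I$ is independent of $V$. Since the projection is a contraction and $\E I=\lambda/\beta$,
\begin{equation}\label{eq:onestep}
\E_\QQ|z_*-z^+|^2\le|\Delta|^2+2\lambda\ip\Delta{A+\E V}+2\lambda^2\eta\Lambda+2\lambda\beta\,\E|V|^2 .
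\end{equation}
Integrating over $s$ and using \eqref{eq:smooth},
\[
\ip\Delta{\nabla f(z)+\E V}=f_\sigma(z_*)-f_\sigma(z)\le f(z_*)-f(z)+B\sigma^2 .
\]
By \eqref{eq:oracle}, the average of $f(z_*)-f(z)$ over $f$ is at most $g(z_*)-g(z)+\gamma$. By strong convexity, $\ip\Delta{\psi'(z)}\le\psi(z_*)-\psi(z)-\frac\eta2|\Delta|^2$. Finally, $\nabla f$ is $B$-Lipschitz and $\beta B^2=\eta/8$, so \eqref{eq:smooth} gives
\[
\beta\,\E|V|^2\le\beta\big(2B^2|\Delta|^2+8B^2\sigma^2\big)=\frac\eta4|\Delta|^2+\eta\sigma^2 .
\]
Each of $\gamma$, $(B+\eta)\sigma^2$ and $\lambda\eta\Lambda$ is at most $h/32$. Substituting in \eqref{eq:onestep},
\[
\E_\QQ|\Delta_{t+1}|^2\le\E_\QQ|\Delta_t|^2-2\lambda\,\E_\QQ\mc E(z_t)+2\lambda\cdot\frac{3h}{32}.
\]
Summing over $t<T$ and using $\lambda T\ge2^{13}/\eta$ yields
\begin{equation}\label{eq:avg}
\E_\QQ\mc E(z_\nu)\le\frac{|\Delta_0|^2}{2\lambda T}+\frac{3h}{32}\le\frac h8 .
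\end{equation}
By Markov's inequality, the event $\Omega_0:=\{\mc E(z_\nu)\le h/4\}$ has $\QQ(\Omega_0)\ge1/2$.

\emph{Step 3: the cost of the shift.} The laws $\PP$ and $\QQ$ differ only in the conditional law of $Z_t$ given the past, $f_t$ and $I_t$. Under $\QQ$ this is a mixture of standard Gaussians shifted by vectors of length at most $I_t|\Delta_t|/\sigma$. By the chain rule and the convexity of relative entropy,
\[
\mathrm{KL}(\QQ\|\PP)\le\sum_{t<T}\frac\lambda\beta\,\frac{\E_\QQ|\Delta_t|^2}{2\sigma^2}=\frac{\lambda T}\beta\,\frac{\E_\QQ|\Delta_\nu|^2}{2\sigma^2}\le2^{17}\kappa^2\cdot16\kappa=2^{21}\kappa^3 .
\]
Here we used $\lambda T/\beta\le2^{16}\kappa^2+1$, and $\E_\QQ|\Delta_\nu|^2\le h/(2\eta)$ from \eqref{eq:avg}. The data processing inequality gives $\mathrm{KL}(\QQ\|\PP)\ge\QQ(\Omega_0)\log(1/\PP(\Omega_0))-\log2$. Hence $\PP(\Omega_0)\ge\frac14\exp(-2^{22}\kappa^3)$.\qed

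\subsection*{Proof of Proposition~\ref{prop:search}}
For $k\le\bar k$ we have $h_k\ge\zeta/4$, so the bias of the oracle is at most $h_k/32$. There are at most $(\bar k+1)NL$ candidates in total. By Hoeffding's inequality and the choice of $L'$, with probability at least $1-\delta/2$ every estimate is within $\zeta/64$ of its mean. In that case
\begin{equation}\label{eq:est}
|\hat w(z)-w(z)|\le h_k/8\qquad\text{for every stage $k$ and every candidate $z$ of that stage.}
\end{equation}

Call stage $k$ \emph{well started} if $S_k$ has a point within $4\rho_k=(512h_k/\eta)^{1/2}$ of $z_*$. Stage $0$ is well started, since $4\rho_0=(\Lambda/\eta)^{1/2}\ge\operatorname{diam}\mc K$. By Proposition~\ref{prop:local}, a well-started stage fails to produce a candidate with $\mc E\le h_k/4$ with conditional probability at most $(1-q_\kappa)^L\le\delta/(2(\bar k+1))$. So with probability at least $1-\delta$, \eqref{eq:est} holds and no well-started stage fails. We work on this event.

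Suppose that stage $k$ is well started, and let $z'$ be a candidate with $\mc E(z')\le h_k/4$. By \eqref{eq:est}, $\hat w(z')\le w_*+3h_k/8$, while all estimates are at least $w_*-h_k/8$. So $z'$ is kept. Every kept candidate $z$ satisfies
\[
w(z)\le w_*+\frac{3h_k}8+\frac{h_k}2+\frac{h_k}8=w_*+h_k=w_*+\frac{\eta\rho_k^2}{32}.
\]
Apply Proposition~\ref{prop:packing} with $R=(\Lambda/\eta)^{1/2}$. Since $(4R/\rho_k)^2\le2\Lambda/\zeta$, a $\rho_k$-separated set of kept candidates has at most $N$ points, and no truncation occurs. By maximality, $S_{k+1}$ has a point within $\rho_k$ of $z'$. Also $|z'-z_*|\le(h_k/\eta)^{1/2}\le\rho_k$. That point is therefore within $2\rho_k=4\rho_{k+1}$ of $z_*$, and stage $k+1$ is well started.

By induction, stage $\bar k$ is well started. The output is a kept candidate of this stage, so $w(\hat z)\le w_*+h_{\bar k}\le w_*+\zeta$. The bound on its estimate is \eqref{eq:est}.

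Each stage uses $O(NL(T+L'))$ oracle calls, evaluations and projections, and $O((NL)^2)$ distance computations. Since $T\le1+2^{13}\max\{8\kappa^2,128\Lambda/\zeta\}$ and $\bar k\le\log_4(\Lambda/\zeta)$, the cost bound follows from the definitions of $N$, $L$ and $L'$.\qed

\begin{thebibliography}{99}

\bibitem{Aki} S. Akiyama. Revisiting the dimension dependence of zeroth-order optimization under Hessian trace-norm conditions. arXiv:2612.06907, 2026.

\bibitem{AV} D. Aldous and U. Vazirani. ``Go with the winners'' algorithms. In \emph{FOCS}, 1994.

\bibitem{BDT} D. Bartl, S. Drapeau and L. Tangpi. Computational aspects of robust optimized certainty equivalents and option pricing. \emph{Math. Finance} 30, 2020.

\bibitem{BM} J. Blanchet and K. Murthy. Quantifying distributional model risk via optimal transport. \emph{Math. Oper. Res.} 44, 2019.

\bibitem{Caf} L. A. Caffarelli. Monotonicity properties of optimal transportation and the FKG and related inequalities. \emph{Comm. Math. Phys.} 214, 2000.

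\bibitem{DSZ} C. Daskalakis, S. Skoulakis and M. Zampetakis. The complexity of constrained min-max optimization. In \emph{STOC}, 2021.

\bibitem{DUC} R. Dixit, P. Upadrashta and A. Cloninger. Riemannian ascent--descent for nonconvex nonconcave minimax landscapes: convergence to basin saddle points and applications to distributionally robust optimization. arXiv:2609.14141, 2026.

\bibitem{HST} D. Hua, A. Song and S. Tudose. On Talagrand's convexity conjecture. arXiv:2605.10908, 2026.

\bibitem{LKMX} W. Liu, M. Khan, G. Mancino-Ball and Y. Xu. A stochastic smoothing framework for nonconvex-nonconcave min-sum-max problems with applications to Wasserstein distributionally robust optimization. Preprint, 2025.

\bibitem{MP} D. Micciancio and C. Peikert. Trapdoors for lattices: simpler, tighter, faster, smaller. In \emph{EUROCRYPT}, 2012 (full version).

\bibitem{MEK} P. Mohajerin Esfahani and D. Kuhn. Data-driven distributionally robust optimization using the Wasserstein metric. \emph{Math. Program.} 171, 2018.

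\bibitem{Mun} R. Munos. Optimistic optimization of a deterministic function without the knowledge of its smoothness. In \emph{NeurIPS}, 2011.

\bibitem{NRRV} E. Naldi, M. Rando, L. Rosasco and S. Villa. Langevin for nonconvex optimization: exact, inexact and zeroth-order. arXiv:2607.22353, 2026.

\bibitem{NY} A. Nemirovski and D. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.

\bibitem{NS} Yu. Nesterov and V. Spokoiny. Random gradient-free minimization of convex functions. \emph{Found. Comput. Math.} 17, 2017.

\bibitem{NNZ} A. Neufeld, M. Ng Cheng En and Y. Zhang. Robust SGLD algorithm for solving non-convex distributionally robust optimisation problems. arXiv:2403.09532, 2024.

\bibitem{RRT} M. Raginsky, A. Rakhlin and M. Telgarsky. Non-convex learning via stochastic gradient Langevin dynamics: a nonasymptotic analysis. In \emph{COLT}, 2017.

\bibitem{SND} A. Sinha, H. Namkoong and J. Duchi. Certifying some distributional robustness with principled adversarial training. In \emph{ICLR}, 2018.

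\bibitem{ST} A. Song and M. Talagrand. A very short proof of the subgaussian convex-order comparison theorem. arXiv:2610.07876, 2026.

\bibitem{vH} R. van Handel. On the subgaussian comparison theorem. arXiv:2512.18588, 2025.

\bibitem{Vav} S. A. Vavasis. Approximation algorithms for indefinite quadratic programming. \emph{Math. Program.} 57, 1992.

\bibitem{YYFL} P. Yue, L. Yang, C. Fang and Z. Lin. Zeroth-order optimization with weak dimension dependency. In \emph{COLT}, 2023.

\bibitem{ZADS} Y. Zhang, \"O. D. Akyildiz, T. Damoulas and S. Sabanis. Nonasymptotic estimates for stochastic gradient Langevin dynamics under local conditions in nonconvex optimization. \emph{Appl. Math. Optim.} 87, 2023.

\bibitem{ZLWJ} Y. Zhang, J. D. Lee, M. J. Wainwright and M. I. Jordan. On the learnability of fully-connected neural networks. In \emph{AISTATS}, 2017.

\end{thebibliography}

\appendix
\section{The Constants in Theorem~\ref{thm:lower}}

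The symbol $C'$ in Theorem~\ref{thm:lower} stands for universal constants that may differ between $K$, $J$, $B_1$ and $B_2$. They are chosen in that order. First $K$ is fixed as a Lipschitz constant in $\theta$ for the losses of Section~\ref{sec:p2}. This determines $\Theta$, and $J$, $B_1$ and $B_2$ are then taken large enough.

For the loss $U_e$ of part (iii), put $C_\omega:=1+\sup|\omega'|+\sup|\omega''|$. For any universal $K\ge3C_\omega$, one may take $J=3+C_\omega K$, $B_1=4C_\omega^2$ and $B_2=C_\omega K^2$. The lower bound is proved for this loss as displayed. The radial map $P$ mentioned in Section~\ref{sec:p2} is not used in any proof, and it would not preserve the trace bound in $\theta$.

\end{document}
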